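\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\bf A Short Proof of the Equivalence of Probabilistic and PDE
Representations in Closed-Loop Stochastic Linear-Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns finite-horizon $N$-player stochastic linear-quadratic (LQ)
games with multiplicative noise, deterministic coefficients, and affine feedback
policies that are square integrable in time. Hao and Shi \cite{HaoShi} showed
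that the probabilistic and partial differential equation (PDE) representations
of the first two linear derivatives of each player's cost coincide. We give a
short, self-contained proof under the same assumptions. One application of
It\^o's formula identifies the cost with the solution of a backward equation. A
Neumann series shows that this solution and the state are smooth functions of
the policy. The two representations are then the derivatives of the two sides of
one identity. The argument needs no duality computation for the variational
processes, and it also proves that the derivatives exist.
\end{abstract}

\section{Introduction}

In a potential game, in the sense of Monderer and Shapley \cite{MondererShapley},
one function records the effect of every unilateral deviation, and its
minimizers are Nash equilibria. Guo and Zhang \cite{GuoZhang} gave a
differential criterion for a dynamic game to have such a function. It asks that
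the mixed second-order \emph{linear derivatives} of the costs with respect to
the policies be symmetric. When symmetry fails, the size of the defect controls
the error in the $\alpha$-potential framework of Guo, Li and Zhang
\cite{GuoLiZhang}. Both theories therefore depend on formulas for the first two
linear derivatives.

Two kinds of formulas were introduced in \cite{GuoZhang}. One is an expectation
involving variational processes of the state. The other uses linear
\emph{partial differential equations} (PDEs), which become \emph{ordinary
differential equations} (ODEs) in the \emph{linear-quadratic} (LQ) case. For LQ
games with additive noise, the two are shown to be consistent in
\cite{GuoZhang}. Representations by backward stochastic differential equations
have since been studied for nonlinear closed-loop games by Li and Zhang
\cite{LiZhang}.

Hao and Shi \cite[Theorem~3.1]{HaoShi} extended the consistency result to LQ
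games whose diffusion coefficient depends on the state and on all the controls.
Their proof starts from the probabilistic formulas, for which they refer to the
method of \cite{GuoZhang}, and converts them into the PDE formulas. It applies
It\^o's formula to seven scalar processes, five of which involve variational
processes, and matches the resulting terms.

We reverse the order of operations. It\^o's formula is used once, before any
differentiation, to obtain
\begin{equation}\label{eq:idea}
J(X^\phi,u^\phi)=v^\phi(t,x)\qquad\text{for every policy profile }\phi.
\end{equation}
Here $J(X^\phi,u^\phi)$ is the expected cost of the state and control generated
by $\phi$, and $v^\phi$ solves a linear backward equation. This has two
advantages.

\begin{itemize}
\item First, no terms have to be matched. The product rule applied to the left
side of \eqref{eq:idea} gives the probabilistic formulas, and applied to the
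right side it gives the PDE formulas.

\item Second, one lemma justifies all the differentiations. Both $X^\phi$ and
$v^\phi$ solve linear Volterra equations whose data are polynomial in $\phi$, so
both are smooth in $\phi$. In particular, the probabilistic formulas
\cite[Propositions~3.1 and~3.2]{HaoShi} are proved along the way, with no
separate estimates of difference quotients.
\end{itemize}

The theorem is due to Hao and Shi, and the tools used here are classical.
Identity \eqref{eq:idea} is the Feynman--Kac formula. Obtaining smooth dependence
for a differential equation from calculus on a space of paths is the idea of
Robbin's proof \cite{Robbin}. Differentiating a Lyapunov equation with respect
to the gain is standard in policy optimization; see \cite{ZhengTangLi} and, for
multiplicative noise, \cite[Lemma~3.3]{ZhangJia}. For finite-dimensional gains,
it is also standard to deduce smoothness by inverting the Lyapunov operator, as
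in \cite[Proposition~2]{Shakeri}. For one controller with a square-integrable
gain, Giegrich, Reisinger and Zhang \cite[Proposition~2.1]{Giegrich} compute the
first derivative from the second moments of the state and Pontryagin's
principle. Our contribution is the proof obtained by applying the inversion
argument to the forward and backward equations together. The open-loop results
of \cite[Sections~4 and~5]{HaoShi} are a separate matter and are not considered.

Section~\ref{sec:prelim} describes the game and the derivatives.
Section~\ref{sec:rep} states the two representations and proves that they agree.
Section~\ref{sec:conclusion} comments on the scope of the argument.

\subsection*{Notation}

We fix $T>0$ and a filtered probability space satisfying the usual conditions
and carrying a Brownian motion $W$. As in \cite{HaoShi}, $W$ is one-dimensional;
see Remark~\ref{rem:multi} for the general case. Given an initial time $t$, let
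$\mathcal S^2$ and $\mathcal H^2$ be the Banach spaces of continuous adapted
processes and of progressively measurable processes on $[t,T]$, respectively,
with norms
\[
\|\xi\|_{\mathcal S^2}^2:=\mathbb E\sup_{t\le s\le T}|\xi_s|^2,\qquad
\|u\|_{\mathcal H^2}^2:=\mathbb E\int_t^T|u_s|^2\,ds .
\]
The dimension of the values will be clear from the context. Let $\mathcal P$ be
the finite-dimensional space of real polynomials on $\mathbb R^n$ of degree at
most two, with any norm, and let $\mathcal C:=C([0,T];\mathcal P)$ with the
supremum norm. \emph{Smooth} means infinitely Fr\'echet differentiable. Time
arguments are often suppressed.

\section{Preliminaries}\label{sec:prelim}

\subsection{The closed-loop LQ game}

Player $h\in\{1,\dots,N\}$ chooses a policy $\phi_h(s,x)=K_h(s)x+m_h(s)$,
identified with the element $(K_h,m_h)$ of
$\pi_h:=L^2(0,T;\mathbb R^{k_h\times n}\times\mathbb R^{k_h})$. Put
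$k:=\sum_hk_h$, and let $E_h:\mathbb R^{k_h}\to\mathbb R^k$ be the inclusion of
the $h$-th block. Stacking the policies gives a profile $\phi(s,x)=K_sx+m_s$ in
the Hilbert space
\[
\pi^{(N)}:=L^2(0,T;\mathbb R^{k\times n}\times\mathbb R^k).
\]
For $(t,x)\in[0,T]\times\mathbb R^n$, the state $X=X^\phi$ and the control
$u=u^\phi$ are determined by
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
dX&=(AX+Bu+b)\,ds+(CX+Du+\sigma)\,dW,\qquad X_t=x,\\
u&=KX+m .
\end{aligned}
\right.
\end{equation}
We abbreviate $\bar A:=A+BK$, $\bar C:=C+DK$, $\bar b:=b+Bm$ and
$\bar\sigma:=\sigma+Dm$.

The theorem concerns one cost at a time. We therefore fix an arbitrary player
$i$ and omit the index $i$. The cost of this player is
$V^{t,x}(\phi):=J(X^\phi,u^\phi)$, where
\begin{gather*}
J(X,u):=\mathbb E\bigg[\int_t^Tf(s,X_s,u_s)\,ds+\gamma(X_T)\bigg],\qquad
\gamma(x):=\tfrac12x^\top Gx+g^\top x,\\
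f(s,x,a):=\tfrac12x^\top Qx+\tfrac12a^\top Ra+x^\top Sa+q^\top x+\rho^\top a .
\end{gather*}
The following hypothesis, which is \cite[Assumption~3.1]{HaoShi}, is in force
throughout.

\begin{assumption}\label{ass}
All coefficients are deterministic and have compatible dimensions. The matrix
functions $A,B,C,D,Q,R,S$ belong to $L^\infty(0,T)$, the vector functions
$b,\sigma,q,\rho$ belong to $L^2(0,T)$, and $G,g$ are constant. The matrices
$Q,R,G$ are symmetric.
\end{assumption}

\subsection{Linear derivatives}

Since each $\pi_h$ is a vector space, the definition in \cite{GuoZhang} takes the
following form.

\begin{definition}
The first- and second-order linear derivatives of $V:\pi^{(N)}\to\mathbb R$ in
the directions $\phi_h'\in\pi_h$ and $\phi_\ell''\in\pi_\ell$ are
\begin{align*}
\frac{\delta V}{\delta\phi_h}(\phi;\phi_h')
&:=\frac{d}{d\epsilon}\Big|_{\epsilon=0+}V(\phi+\epsilon E_h\phi_h'),\\
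\frac{\delta^2V}{\delta\phi_h\delta\phi_\ell}(\phi;\phi_h',\phi_\ell'')
&:=\frac{d}{d\epsilon}\Big|_{\epsilon=0+}
\frac{\delta V}{\delta\phi_h}(\phi+\epsilon E_\ell\phi_\ell'';\phi_h'),
\end{align*}
provided that they exist and are linear in each direction.
\end{definition}

If $V$ is smooth, these are its first two Fr\'echet derivatives evaluated at
$E_h\phi_h'$ and $E_\ell\phi_\ell''$. From calculus in Banach spaces
\cite[Chapter~VIII]{Dieudonne} we use the chain rule, the product rule for
bounded bilinear maps, and the smoothness of $L\mapsto L^{-1}$ on the open set of
invertible bounded operators. The last fact comes from the power series
$(L-H)^{-1}=\sum_{\nu\ge0}(L^{-1}H)^\nu L^{-1}$, valid when
$\|L^{-1}\|\,\|H\|<1$.

\section{Representations of the linear derivatives}\label{sec:rep}

Fix $\phi=(K,m)\in\pi^{(N)}$ and directions $\phi_h'\in\pi_h$,
$\phi_\ell''\in\pi_\ell$, where $h=\ell$ is allowed. Put
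\[
\psi^1:=E_h\phi_h',\qquad \psi^2:=E_\ell\phi_\ell'',
\]
and write $\psi^j(s,x)=K^j_sx+m^j_s$ for $j=1,2$. The next two subsections define
the objects to be compared. The proof is in Section~\ref{sec:proof}.

\subsection{The probabilistic representation}

Consider the linear equation
\begin{equation}\label{eq:linear}
dY=(AY+BU)\,ds+(CY+DU)\,dW,\qquad Y_t=0 .
\end{equation}
The variational processes $Y^1,Y^2,Z$ are defined by requiring that the pairs
$(Y^j,U^j)$ and $(Z,U^{12})$ satisfy \eqref{eq:linear}, with
\begin{equation}\label{eq:controls}
U^j=KY^j+K^jX+m^j,\qquad U^{12}=KZ+K^1Y^2+K^2Y^1 .
\end{equation}

By Assumption~\ref{ass} and the Cauchy--Schwarz inequality, $J$ is the sum of a
bounded quadratic form and a bounded linear form on
$\mathcal S^2\times\mathcal H^2$. Its derivatives at $(X,u)=(X^\phi,u^\phi)$ are
\begin{align*}
J'[Y,U]=\mathbb E\bigg[&\int_t^T\Big\{(QX+Su+q)^\top Y
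 +(Ru+S^\top X+\rho)^\top U\Big\}ds\\
&+(GX_T+g)^\top Y_T\bigg],\\
J''[Y^1,U^1;Y^2,U^2]=\mathbb E\bigg[&\int_t^T\Big\{(Y^2)^\top QY^1
 +(U^2)^\top RU^1+(Y^2)^\top SU^1\\
&\qquad+(Y^1)^\top SU^2\Big\}ds+(Y^2_T)^\top GY^1_T\bigg].
\end{align*}
The probabilistic representations, which are the right sides of (3.3) and (3.4)
in \cite{HaoShi}, are
\[
J'[Y^1,U^1]\qquad\text{and}\qquad J''[Y^1,U^1;Y^2,U^2]+J'[Z,U^{12}].
\]

\subsection{The PDE representation}

Set $f^\phi_s(x):=f(s,x,\phi(s,x))$. For $y\in\mathcal P$, define
\begin{align*}
\mathcal L^\phi_s y&:=(\bar Ax+\bar b)^\top\partial_xy
 +\tfrac12(\bar Cx+\bar\sigma)^\top(\partial^2_{xx}y)(\bar Cx+\bar\sigma),\\
\mathcal N_sy&:=B^\top\partial_xy+D^\top(\partial^2_{xx}y)(\bar Cx+\bar\sigma).
\end{align*}
Then $f_s^\phi\in\mathcal P$, and $\mathcal L_s^\phi$ maps $\mathcal P$ into
itself. Expanding the squares gives, for every $\psi\in\pi^{(N)}$,
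\begin{equation}\label{eq:expand}
\begin{aligned}
\mathcal L^{\phi+\psi}y+f^{\phi+\psi}={}&\mathcal L^\phi y+f^\phi
 +\psi^\top\big(\mathcal Ny+R\phi+S^\top x+\rho\big)\\
&+\tfrac12\psi^\top\big(D^\top(\partial^2_{xx}y)D+R\big)\psi .
\end{aligned}
\end{equation}

For a source $F\in L^1(0,T;\mathcal P)$, a solution of
$\partial_sy+\mathcal L^\phi y+F=0$ means an absolutely continuous
$y\in\mathcal C$ that satisfies the equation for almost every $s$. Define
$v=v^\phi$, $w^1$, $w^2$ and $z$ successively by
\begin{align}
\partial_sv+\mathcal L^\phi v+f^\phi&=0,& v(T)&=\gamma,\label{eq:v}\\
\partial_sw^j+\mathcal L^\phi w^j+\Theta^j&=0,& w^j(T)&=0,\label{eq:w}\\
\partial_sz+\mathcal L^\phi z+\mathscr R&=0,& z(T)&=0,\label{eq:z}
\end{align}
where
\begin{align*}
\Theta^j&:=(\psi^j)^\top\big(\mathcal Nv+R\phi+S^\top x+\rho\big),\\
\mathscr R&:=(\psi^1)^\top\mathcal Nw^2+(\psi^2)^\top\mathcal Nw^1
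 +(\psi^1)^\top\big(D^\top(\partial^2_{xx}v)D+R\big)\psi^2 .
\end{align*}

\begin{remark}[Comparison of notation]
Write $y=\frac12x^\top Py_0$ with $y_0=x$ for the quadratic part, so that in full
$y=\frac12x^\top Px+p^\top x+r$, and write
$F=\frac12x^\top F_2x+F_1^\top x+F_0$, with $P$ and $F_2$ symmetric. Comparing
coefficients turns $\partial_sy+\mathcal L^\phi y+F=0$ into
\[
\left\{
\begin{aligned}
&\dot P+\bar A^\top P+P\bar A+\bar C^\top P\bar C+F_2=0,\\
&\dot p+\bar A^\top p+P\bar b+\bar C^\top P\bar\sigma+F_1=0,\\
&\dot r+\bar b^\top p+\tfrac12\bar\sigma^\top P\bar\sigma+F_0=0 .
\end{aligned}
\right.
\]
Also $\mathcal Ny=(B^\top P+D^\top P\bar C)x+B^\top p+D^\top P\bar\sigma$, so
$\Theta^1$ and $\mathscr R$ are the sources $\Theta_i^h$ and
$\mathscr R_i^{h,\ell}$ of \cite{HaoShi}. Thus \eqref{eq:v}--\eqref{eq:z} are the
ODE systems (3.5)--(3.7), (3.14)--(3.16) and (3.20)--(3.22) of that paper, and
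$(v,w^1,w^2,z)=(v_i^\phi,w_i^h,w_i^\ell,z_i^{h,\ell})$.
\end{remark}

\subsection{Equivalence of the two representations}\label{sec:proof}

\begin{lemma}[Smooth dependence]\label{lem:smooth}
The equations for $X,Y^j,Z$ have unique solutions in $\mathcal S^2$, and those
for $v,w^j,z$ have unique solutions in $\mathcal C$. The map
$\phi\mapsto(X^\phi,u^\phi,v^\phi)$ is smooth from $\pi^{(N)}$ to
$\mathcal S^2\times\mathcal H^2\times\mathcal C$.
\end{lemma}

\begin{proof}
In integral form, \eqref{eq:state} and \eqref{eq:v} read
$(I-\Gamma_\phi)X=c_\phi$ and $(I-\Delta_\phi)v=e_\phi$, where
\begin{align*}
(\Gamma_\phi\xi)_s&:=\int_t^s\bar A\xi\,d\tau+\int_t^s\bar C\xi\,dW,&
c_\phi(s)&:=x+\int_t^s\bar b\,d\tau+\int_t^s\bar\sigma\,dW,\\
(\Delta_\phi y)(s)&:=\int_s^T\mathcal L^\phi_\tau y(\tau)\,d\tau,&
e_\phi(s)&:=\gamma+\int_s^Tf^\phi_\tau\,d\tau .
\end{align*}
These four objects are continuous polynomials in $\phi$, the operators being
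measured in operator norm. Indeed, Lebesgue and It\^o integration are bounded
from $\mathcal H^2$ to $\mathcal S^2$, and
\begin{equation}\label{eq:product}
\|M\xi\|_{\mathcal H^2}\le\|M\|_{L^2}\|\xi\|_{\mathcal S^2}
\end{equation}
for deterministic $M$. Hence $\Gamma_\phi$ and $c_\phi$ are continuous and affine
in $\phi$. In a basis of $\mathcal P$, each entry of $\mathcal L^\phi_s$ and
$f^\phi_s$ is a polynomial of degree at most two in $(K_s,m_s)$, whose constant,
linear and quadratic coefficients lie in $L^1$, $L^2$ and $L^\infty$,
respectively. By the Cauchy--Schwarz inequality, $\mathcal L^\phi$ and $f^\phi$
are continuous polynomials in $\phi$ with values in $L^1$. Integration gives the
claim for $\Delta_\phi$ and $e_\phi$.

Put $\kappa:=2T|\bar A|^2+8|\bar C|^2\in L^1(0,T)$. The inequalities of
Cauchy--Schwarz and Doob give the first of the bounds
\[
\mathbb E\sup_{[t,s]}|\Gamma_\phi\xi|^2
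 \le\int_t^s\kappa(\tau)\,\mathbb E\sup_{[t,\tau]}|\xi|^2\,d\tau,\qquad
|(\Delta_\phi y)(s)|\le\int_s^T\|\mathcal L^\phi_\tau\|\,|y(\tau)|\,d\tau ,
\]
and the second is immediate. Iterating them $\nu$ times yields
\[
\|\Gamma_\phi^\nu\|^2\le\frac{\|\kappa\|_{L^1}^\nu}{\nu!},\qquad
\|\Delta_\phi^\nu\|\le\frac{\|\mathcal L^\phi\|_{L^1}^\nu}{\nu!}.
\]
Both Neumann series converge, so $I-\Gamma_\phi$ and $I-\Delta_\phi$ are
invertible for every $\phi$. Since inversion is smooth, so are
\[
X^\phi=(I-\Gamma_\phi)^{-1}c_\phi,\qquad v^\phi=(I-\Delta_\phi)^{-1}e_\phi,
\]
and, by \eqref{eq:product}, so is $u^\phi=KX^\phi+m$.

The equations for $Y^j,Z$ and for $w^j,z$ involve the same two operators with
other right sides. These lie in $\mathcal S^2$ by \eqref{eq:product}, and in
$\mathcal C$ because the coefficients of $\Theta^j$ and $\mathscr R$ are sums of
products of two $L^2$ functions. These equations are therefore uniquely solvable
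as well.
\end{proof}

\begin{lemma}[Feynman--Kac formula]\label{lem:FK}
For every $\phi\in\pi^{(N)}$, we have $J(X^\phi,u^\phi)=v^\phi(t,x)$.
\end{lemma}

\begin{proof}
The polynomial $v(s,\cdot)$ has absolutely continuous coefficients, so It\^o's
product rule applies to $v(s,X_s)$. Together with \eqref{eq:v}, it gives
\[
\gamma(X_T)+\int_t^Tf(s,X_s,u_s)\,ds
=v(t,x)+\int_t^T\partial_xv(s,X_s)^\top(\bar CX_s+\bar\sigma)\,dW_s .
\]
The square root of the quadratic variation of the stochastic integral has
expectation at most
$\|\partial_xv(\cdot,X)\|_{\mathcal S^2}\|\bar CX+\bar\sigma\|_{\mathcal H^2}
<\infty$. By the Burkholder--Davis--Gundy inequality, the integral is a
martingale. Taking expectations proves the lemma.
\end{proof}

The following statement contains Theorem~3.1 and Propositions~3.1 and~3.2 of
\cite{HaoShi}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, each player's cost $V^{t,x}$ is smooth on
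$\pi^{(N)}$ for every $(t,x)\in[0,T]\times\mathbb R^n$. For all players $h,\ell$
and all $\phi\in\pi^{(N)}$, $\phi_h'\in\pi_h$, $\phi_\ell''\in\pi_\ell$,
\begin{align}
\frac{\delta V^{t,x}}{\delta\phi_h}(\phi;\phi_h')
&=J'[Y^1,U^1]=w^1(t,x),\label{eq:first}\\
\frac{\delta^2V^{t,x}}{\delta\phi_h\delta\phi_\ell}(\phi;\phi_h',\phi_\ell'')
&=J''[Y^1,U^1;Y^2,U^2]+J'[Z,U^{12}]=z(t,x).\label{eq:second}
\end{align}
\end{theorem}

\begin{proof}
Smoothness follows from Lemma~\ref{lem:smooth}, since $J$ is a continuous
polynomial. Let $(X^\epsilon,u^\epsilon,v^\epsilon)$ correspond to the profile
$\phi+\epsilon_1\psi^1+\epsilon_2\psi^2$, where $\epsilon\in\mathbb R^2$. Write
$\partial_j$ and $\partial_{12}$ for $\partial/\partial\epsilon_j$ and
$\partial^2/\partial\epsilon_1\partial\epsilon_2$ at $\epsilon=0$. By
Lemma~\ref{lem:smooth} and the bounds in its proof, we may differentiate the
integral forms of \eqref{eq:state} and \eqref{eq:v} by the product rule.

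The first line of \eqref{eq:state} is affine in $(X,u)$, and its coefficients do
not depend on $\epsilon$. Hence each derivative of $(X^\epsilon,u^\epsilon)$
satisfies \eqref{eq:linear}. The second line gives
\[
\partial_ju=K\partial_jX+K^jX+m^j,\qquad
\partial_{12}u=K\partial_{12}X+K^1\partial_2X+K^2\partial_1X,
\]
which is \eqref{eq:controls}. By uniqueness,
\begin{equation}\label{eq:forward}
\partial_j(X,u)=(Y^j,U^j),\qquad \partial_{12}(X,u)=(Z,U^{12}).
\end{equation}

Next take $\psi=\epsilon_1\psi^1+\epsilon_2\psi^2$ and $y=v^\epsilon$ in
\eqref{eq:expand}. Applying $\partial_j$ to the right side gives
$\mathcal L^\phi\partial_jv+\Theta^j$, and applying $\partial_{12}$ gives
\[
\mathcal L^\phi\partial_{12}v+(\psi^1)^\top\mathcal N\partial_2v
+(\psi^2)^\top\mathcal N\partial_1v
+(\psi^1)^\top\big(D^\top(\partial^2_{xx}v)D+R\big)\psi^2 .
\]
The terminal value $v^\epsilon(T)=\gamma$ does not depend on $\epsilon$.
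Uniqueness for \eqref{eq:w}, and then for \eqref{eq:z}, shows that
\begin{equation}\label{eq:backward}
\partial_jv=w^j,\qquad\partial_{12}v=z .
\end{equation}

Finally, Lemma~\ref{lem:FK} says that for every $\epsilon$,
\[
V^{t,x}(\phi+\epsilon_1\psi^1+\epsilon_2\psi^2)
=J(X^\epsilon,u^\epsilon)=v^\epsilon(t,x).
\]
In view of \eqref{eq:forward} and \eqref{eq:backward}, applying $\partial_1$ to
this line gives \eqref{eq:first}, and applying $\partial_{12}$ gives
\eqref{eq:second}.
\end{proof}

\begin{remark}[Several Brownian motions]\label{rem:multi}
Suppose that the noise is $\sum_{\mu=1}^{d_W}(C^\mu X+D^\mu u+\sigma^\mu)\,dW^\mu$
for a $d_W$-dimensional Brownian motion, with each $(C^\mu,D^\mu,\sigma^\mu)$ as
in Assumption~\ref{ass}. Sum over $\mu$ every term above that contains $C$, $D$
or $\sigma$, including the term $8|\bar C|^2$ in $\kappa$. The statements and
proofs then hold with no other change.
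\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

For the closed-loop LQ game, the probabilistic and PDE representations agree
because they are derivatives of the two sides of the Feynman--Kac formula. The
passage from first to second order costs one more use of the product rule. Since
Lemma~\ref{lem:smooth} gives smoothness of every order, higher derivatives can be
computed in the same way without further estimates.

The LQ structure enters in two places: the generator preserves the
finite-dimensional space $\mathcal P$, and the forward and backward equations are
linear with data polynomial in the policy. For a nonlinear game,
Lemma~\ref{lem:smooth} would have to be replaced by regularity results for the
state equation and the backward PDE, of the kind developed in \cite{GuoZhang}.

\end{document}
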